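# Noisy Gradient Descent at Linear Width: A Sharp Width–Time Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ samples, a two-layer network with weight decay has a global optimum with at most $n+1$ neurons. Existing guarantees that gradient methods find this optimum use widths that are infinite, exponential in the dimension, or growing with the accuracy. We determine how long noisy gradient descent takes at a fixed width.

Consider $m$ homogeneous neurons with $D$ parameters each, whose outputs span $d<m$ dimensions ($d\le n$ on $n$ samples). Langevin dynamics comes within $\varepsilon$ of the optimum over all widths in time $(mD/\kappa\varepsilon)^{O(Dm/(m-d))}$, where $\kappa$ is the weight decay. In the worst case over neurons and initial laws, the exponent $Dm/(m-d)$ is optimal up to a universal constant. In particular, $2n$ ReLU neurons reach the regularized optimum on every dataset in polynomial time for each fixed dimension. Mixing does not explain this, since the relaxation time can have exponent of order $Dd$ at every width. The main tool is the protected boundary step of Wang and Li (2026), which we use to bound the entropy spent in freeing one neuron.

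## 1 Introduction

A two-layer network trained with weight decay is a basic model of feature learning. Its objective is nonconvex in the weights but convex in the measure of neurons (Bach, 2017). On $n$ samples it has a minimizer with at most $n+1$ neurons (Rosset et al., 2007).

Convergence theory needs far more neurons than that. Chizat and Bach (2018) prove global convergence at infinite width. Their survey (Bach and Chizat, 2022) lists usable bounds on width and running time as missing, and asks for a theory of global convergence at moderate width. Wei et al. (2019) show that weakly regularized minimizers of width $n+1$ maximize the margin, but their polynomial-time guarantee is again for infinite width.

We answer the width and time question for gradient descent with Gaussian noise and weight decay. The guarantee has three parts. The data are *arbitrary*. The width is *fixed*, so it does not grow with the accuracy. The benchmark is the *regularized optimum over all widths*, which is more demanding than fitting the data.

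**Why the landscape is not enough.** With more neurons than samples, one can rescale the neurons until one vanishes, while keeping every prediction and not raising the penalty. That neuron can then be put to better use, so there is no energy barrier (Haeffele and Vidal, 2017). A diffusion must also pay for the volume it loses along this path. General annealing estimates (Holley et al., 1989) charge a power of the temperature proportional to the total number of parameters. The question is how much volume must really be lost.

**Answer.** Let $d$ be the dimension spanned by the outputs of a neuron, and put
$$h=\frac{m}{m-d}.$$
At temperature $T$ the worst-case training time is $T^{-\Theta(Dh)}$. Roughly, $h$ neurons must shrink together before one of them becomes free. At $m=d+1$ this is the whole network, and at $m=2d$ it is a constant number.

**What the worst case covers.** The upper bound holds for every instance and every initial law of finite relative entropy. The lower bound uses specially built smooth neurons and an adversarial start. We do not claim it for ReLU.

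**Contributions.**

1. **Sharp width–time curve (Theorem 1).** The exponent has order $Dm/(m-d)$. For fixed $D$, it stays bounded exactly when a constant fraction of the neurons is spare.
2. **Mixing misses the curve (Theorem 2).** At every width $m>d$ the spectral gap can be as small as $T^{Dd/10}$.
3. **Approximate rank (Corollary 1).** Only directions visible at resolution about $\sqrt T$ count toward $d$.
4. **ReLU networks (Theorem 3, Corollary 2).** With $2n$ neurons, discrete noisy gradient descent nearly minimizes the regularized risk and nearly maximizes the margin, in polynomially many steps for fixed dimension.

Section 2 gives the setting and Section 3 the curve. Sections 4 and 5 treat mixing and approximate rank. Sections 6 and 7 treat discrete steps and learning.

## 2 Problem, masses, and examples

An *instance* consists of a Hilbert space $\mathcal H$ and three further objects.

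- A neuron $\Phi:\mathbb R^D\to\mathcal H$ with $\Phi(a\theta)=a^2\Phi(\theta)$ for $a\ge0$, which is $1$-Lipschitz on the unit ball.
- A convex risk $R:\mathcal H\to[0,\infty)$ with $R(0)\le1$ and $1$-Lipschitz gradient, which is $C^2$ on finite-dimensional subspaces.
- A weight decay $\kappa\in(0,1]$. We write $B=1/\kappa$.

The *rank* of the instance is the dimension of the span of $\Phi$. For $\theta=(\theta_1,\dots,\theta_m)$ put
$$f=\sum_j\Phi(\theta_j),\qquad M=|\theta|^2,\qquad J(\theta)=R(f)+\kappa M .$$
Let $J^*\le1$ be the infimum of $J$ over networks of all widths. Training follows
$$d\theta_t=-\nabla J(\theta_t)\,dt+\sqrt{2T}\,dW_t,\qquad \theta_0\sim\rho_0, \tag{1}$$
whose stationary law is $\pi\propto e^{-J/T}$.

**Examples.** For inputs $x_1,\dots,x_n$ in the unit ball of $\mathbb R^{D-1}$, take $\mathcal H=\mathbb R^n$ with $\|f\|^2=\frac1n\sum_if_i^2$. The ReLU neuron $\Phi(a,b)=(a\,(b^\top x_i)_+)_{i\le n}$ has rank at most $n$. The risk can be $R(f)=\frac1n\sum_i\ell_i(f_i)$ for any $C^2$ losses with $\ell_i\ge0$, $\ell_i(0)\le1$ and $0\le\ell_i''\le1$. This includes the logistic loss and the square loss with labels in $[-1,1]$.

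**Conventions for the upper bound.** We take $T\le(\kappa/(30mD))^2$. We may assume $D\ge8$. Otherwise, append to each neuron seven coordinates that $\Phi$ ignores and start them in equilibrium. They evolve independently, only increase $J$, and change neither $J^*$ nor the relative entropy. After this padding,
$$mD\sqrt T\le1,\qquad 30B\sqrt T\le1. \tag{2}$$

**Masses and directions.** Write $\theta_j=\sqrt{q_j}\,u_j$ with $|u_j|=1$, and let $\alpha=D/2-1\ge3$. Given the directions $u$, the masses $q$ have under $\pi$ the law
$$\pi_u(dq)=\frac{e^{-U(q)}\,dq}{Z(u)},\qquad U(q)=\frac JT-\alpha\sum_j\log q_j .$$
The potential $U$ is convex, because $f$ is linear in $q$. The directions have law $\mu\propto Z\,\sigma^{\otimes m}$, where $\sigma$ is uniform on the sphere.

For a unit vector $v$, the slope of $J$ when mass is added in direction $v$ is
$$V(v)=\kappa+\langle\nabla R(f),\Phi(v)\rangle .$$
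Write $\mathbb E_u$ for expectation under $\pi_u$, and set $\bar q=\mathbb E_uq$ and $\delta_u=\max\{0,-\min_v\mathbb E_uV(v)\}$. A *test function* is a bounded $C^1$ function $g(\theta)$ with bounded gradient, and $\bar g(u)=\mathbb E_ug$.

**Proposition 1 (The masses at fixed directions).** For every $u$, unit vector $v$ and test function $g$:

(a) $\mathbb E_uJ\le3$ and $\mathbb E_uJ-J^*\le mDT/2+B\delta_u$.

(b) $\mathbb E_uq_j^{-2}\le3\bar q_j^{-2}$, $\ \mathbb E_uM^2\le18B^2$, and $\operatorname{Var}_uV(v)\le T$.

(c) $\mathbb E_u[J(g-\bar g)^2]\le7B\,\mathbb E_u|\nabla g|^2$.

The proof is in Appendix A. By (a), directions with small $\delta_u$ are nearly optimal. It remains to show that the dynamics leaves all other directions.

## 3 The sharp width–time curve

**Theorem 1 (Sharp width–time curve).** Let $m>d$ and $h=m/(m-d)$.

(a) There is a universal constant $C$ with the following property. For every instance of rank at most $d$, every $T\le(\kappa/(30mD))^2$, every $\rho_0$ and every $t>0$,
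$$\frac1t\int_0^t\mathbb EJ(\theta_s)\,ds-J^*\le\frac C\kappa\sqrt{DhT\log(1/T)}+\frac{T^{-CDh}}t\,\mathrm{KL}(\rho_0\|\pi).$$

(b) Let $D\ge6$ and $d\ge2$. There are an instance of rank at most $d$ and a number $c>0$ with the following property. For all sufficiently small $T$, some $\rho_0$ with $\mathrm{KL}(\rho_0\|\pi)\le1/(cT)$ satisfies
$$\mathbb EJ(\theta_s)-J^*\ge c\qquad\text{for all }s\le T^{-Dh/240}.$$

**Remark 1 (From temperature to accuracy).** The start $\rho_0=N(0,I/(mD))$ has
$$\mathrm{KL}(\rho_0\|\pi)\le\frac{\mathbb E_{\rho_0}J}T+\frac{mD}2\log B=T^{-O(1)},$$
because $\int e^{-J/T}\le\int e^{-\kappa M/T}$. Choose $T=(\kappa\varepsilon/(2mD))^{C'}$ for a large universal $C'$. Part (a) then gives accuracy $\varepsilon\in(0,1)$ in time $(2mD/(\kappa\varepsilon))^{O(Dh)}$. Conversely, on the instance in (b), a stationary excess of at most $\varepsilon$ forces $T=O(\sqrt\varepsilon)$ (Appendix B). So the exponent of $1/\varepsilon$ also has the right order.

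### 3.1 Relation to earlier guarantees

Table 1 lists the closest guarantees of global optimality for particle methods. The objectives and dynamics differ somewhat between rows.

| Result | Dynamics | Width for accuracy $\varepsilon$ | Time, for fixed $D$ and $\kappa$ |
|---|---|---|---|
| Chizat and Bach (2018) | gradient flow | infinite | no rate |
| Wei et al. (2019) | flow with reinjected neurons | infinite | polynomial |
| Chizat (2022) | conic gradient descent | a fine cover of the directions, exponential in $D$ | $\log(1/\varepsilon)$ on nondegenerate instances |
| Wang et al. (2024) | bilevel Langevin | infinite | exponential in $1/\varepsilon$ |
| Nitanda et al. (2025) | Langevin, bounded neurons | $O(1/\varepsilon)$ | exponential in $1/\varepsilon$ |
| **This paper** | Langevin | any $m>d$, for every $\varepsilon$ | $(m/\varepsilon)^{O(Dh)}$, exponent sharp up to a constant |

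*Table 1: Width and time in global convergence guarantees.*

### 3.2 How the upper bound is proved

Put $r=m-d$ and $\Lambda=Dh\log(1/T)$. The rank assumption is used only through a weaker condition: for some subspace $E$ of dimension at most $d$,
$$\sup_{|v|=1}\operatorname{dist}(\Phi(v),E)\le w:=\kappa r\sqrt T. \tag{3}$$

*Construction.* When $\delta_u$ is large, we move the masses until one nearly vanishes, protecting the component of $f$ in $E$. We then turn the freed neuron and grow it in a useful direction. These moves occur only in the analysis.

*Obstacle 1: the move must be cheap in both entropy and risk.* To second order, relative changes $\xi_j$ of the masses cost entropy of order $D|\xi|^2$. They also change $f$ outside $E$. The next lemma controls both effects. Its proof is the radial response and arithmetic–harmonic mean argument of Wang and Li (2026), applied to these two quadratic forms.

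**Lemma 1 (Protected boundary direction).** Let $\bar q\in\mathbb R^m_{>0}$ have sum $\bar M$. Under (3), there are $\xi\in\mathbb R^m$ and an index $i$ with
$$\xi_i=-1,\qquad|\xi|^2\le4h,\qquad\Big\|\sum_j\bar q_j\xi_j\Phi(u_j)\Big\|\le\frac{2w\bar M}r .$$

*Proof.* Choose an $r$-dimensional space of vectors $\xi$ for which $\sum_j\bar q_j\xi_j\Phi(u_j)\perp E$. Let $p_j=\frac12(1/m+\bar q_j/\bar M)$. Parametrize this space as $\xi_j=a_j^\top x$, $x\in\mathbb R^r$, with $\sum_jp_ja_ja_j^\top=I_r$. Then $(a_i^\top a_j)_{ij}\preceq\operatorname{diag}(1/p)$.

As a quadratic form in $x$, $F_1=|\xi|^2$ has trace $\sum_j|a_j|^2\le2mr$. The form $F_2=\|\sum_j\bar q_j\xi_j\Phi(u_j)\|^2$ involves only components orthogonal to $E$. By the Loewner bound above, its trace is at most $w^2\sum_j\bar q_j^2/p_j\le2w^2\bar M^2$.

Let $H\succ0$ be the matrix of $F_1/(2mr)+F_2/(2w^2\bar M^2)$, so that $\operatorname{tr}H\le2$. Then
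$$\sum_ip_i\,a_i^\top H^{-1}a_i=\operatorname{tr}H^{-1}\ge r^2/2 .$$
Pick $i$ with $a_i^\top H^{-1}a_i\ge r^2/2$ and take $x=-H^{-1}a_i/(a_i^\top H^{-1}a_i)$. This gives $\xi_i=-1$ and $x^\top Hx\le2/r^2$, which implies both bounds. ∎

*Obstacle 2: the masses are random.* A direction that varied with $q$ could compress volume in an uncontrolled way. We choose one direction, at the mean $\bar q$, and show that it serves a constant fraction of $\pi_u$. Write $u^{j\to v}$ for $u$ with $u_j$ replaced by $v$.

**Lemma 2 (Neuron exchange).** There is a universal $C_1$ with the following property. If $\delta_u\ge\delta\ge106\sqrt T$, then for some index $j$ and some spherical cap $A$ of Euclidean radius $T$,
$$Z(u^{j\to v})\ge e^{-C_1\Lambda}Z(u)\ \text{ for all }v,\qquad Z(u^{j\to v})\ge e^{\delta^2/(12T)-C_1\Lambda}Z(u)\ \text{ for }v\in A .$$

The proof is in Appendix A.

*Assembling the bound.* The exchange lemma reduces the problem to the Poincaré inequality on one sphere.

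**Proof of Theorem 1(a).** Set $\delta^2=C_2T\Lambda$ with $C_2=\max\{106^2,12(C_1+4)\}$, and let $\mathcal B=\{u:\delta_u\ge\delta\}$.

*Step 1: directions.* We claim that every Lipschitz function $F(u)$ satisfies
$$\int_{\mathcal B}F^2\,d\mu\le T\int F^2\,d\mu+e^{O(\Lambda)}\int|\nabla F|^2\,d\mu. \tag{4}$$
Let $\mathcal B_j$ be the closed set of $u$ for which the conclusion of Lemma 2 holds with index $j$. These sets cover $\mathcal B$.

Fix all directions except the $j$th, and suppose that the resulting section of $\mathcal B_j$ is nonempty. Let $Z_0$ be the maximum of $Z$ on this section. Then $Z\ge e^{-C_1\Lambda}Z_0$ on the whole sphere, and $Z\ge e^{4\Lambda}Z_0$ on a cap $A$ with $\sigma(A)\ge(T/3)^D\ge e^{-2\Lambda}$.

The Poincaré inequality $\operatorname{Var}_\sigma F\le\int|\nabla_jF|^2d\sigma$ implies
$$\int F^2d\sigma\le\frac3{\sigma(A)}\Big(\int_AF^2d\sigma+\int|\nabla_jF|^2d\sigma\Big).$$
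Multiplying by $Z_0$ gives
$$\int_{\text{section}}F^2Z\,d\sigma\le3e^{-2\Lambda}\int F^2Z\,d\sigma+3e^{(C_1+2)\Lambda}\int|\nabla_jF|^2Z\,d\sigma .$$
Integrate over the other directions and sum over $j$. Since $3me^{-2\Lambda}\le T$, this proves (4).

*Step 2: masses.* Let $g$ be a test function and $G=\mathbb E_u|\nabla g|^2$. The function $\bar g$ is Lipschitz, and almost everywhere
$$\nabla\bar g=\mathbb E_u\nabla_ug-T^{-1}\mathbb E_u[(g-\bar g)\nabla_uJ].$$
Here $|\nabla_ug|^2\le M|\nabla g|^2$ and $|\nabla_uJ|\le M\|\nabla R(f)\|\le M\sqrt{2J}$. Cauchy–Schwarz and Proposition 1 therefore give $|\nabla\bar g|^2=O(B^3T^{-2})\,G$.

Since $0\le J-J^*\le J$, Proposition 1 also gives
$$\mathbb E_u[(J-J^*)g^2]\le2\bar g^2\,\mathbb E_u(J-J^*)+14BG\le(mDT+2B\delta+6\cdot\mathbf 1_{\mathcal B})\,\bar g^2+14BG .$$
Integrate over $\mu$ and apply (4) with $F=\bar g$. Using (2) and $\bar g^2\le\mathbb E_ug^2$, we obtain
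$$\int(J-J^*)g^2\,d\pi\le O\big(B\sqrt{T\Lambda}\big)\int g^2\,d\pi+e^{O(\Lambda)}\int|\nabla g|^2\,d\pi. \tag{5}$$
By density and Fatou's lemma, (5) extends to the domain of the Dirichlet form.

*Step 3: time.* Let $g_s$ be the square root of the density of $\theta_s$ with respect to $\pi$. Entropy dissipation gives
$$4T\int_0^t\!\!\int|\nabla g_s|^2\,d\pi\,ds\le\mathrm{KL}(\rho_0\|\pi).$$
Apply (5) to $g_s$ and average over $s\in[0,t]$. ∎

*Sharpness.* Split the neurons into $r+1$ blocks of about $h$ neurons. Arrange that each block has only one direction of constant loss, and that half of the block vanishes at either end of it. Freeing any neuron then costs a factor $T^{\Omega(Dh)}$ in volume. Appendix B carries this out and proves part (b).

## 4 Mixing misses the curve

One might try to prove Theorem 1(a) by showing that the law of $\theta_t$ approaches $\pi$. That route gives a much larger exponent.

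**Theorem 2 (Slow mixing at every width).** For every $D\ge6$ and $m>d\ge1$ there is an instance of rank $d$ such that, for all sufficiently small $T$,
$$\inf_g\frac{T\int|\nabla g|^2d\pi}{\operatorname{Var}_\pi g}\le T^{Dd/10}.$$

At $m=2d$, optimization takes time $T^{-O(D)}$, while relaxation can take time $T^{-\Omega(Dd)}$. Lowering the loss requires moving one neuron at a time. Passing between two optimal representations can require $d$ neurons to vanish together. The proof is in Appendix B.

## 5 Beyond the worst case: approximate rank

**Corollary 1.** Theorem 1(a) holds for an instance of any rank, provided that (3) holds for some subspace of dimension at most $d$.

This is what Section 3.2 proves.

For example, suppose that on the sphere $\Phi$ is within $O(e^{-ck})$ of an $\mathcal H$-valued polynomial of degree $k$, for every $k$. The coefficients of that polynomial span at most $(k+1)^D$ dimensions, and $k=O(\log(1/T))$ ensures (3). For fixed $D$ and $\kappa$, a width polylogarithmic in $1/\varepsilon$ then reaches accuracy $\varepsilon$ in polynomial time, whatever the sample size.

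## 6 Discrete steps for ReLU networks

The ReLU gradient is discontinuous, but the diffusion spends little time near the discontinuities. Consider the iteration
$$\theta^{k+1}=\theta^k-\Delta\nabla J(\theta^k)+\sqrt{2T\Delta}\,\zeta_k,\qquad\theta^0\sim N(0,I/(mD)), \tag{6}$$
with independent standard Gaussian vectors $\zeta_k$. The derivative of ReLU at zero is set to zero.

**Theorem 3 (Noisy gradient descent on arbitrary data).** Take the ReLU example of Section 2, with $m>n$ and $0<\varepsilon<1$. There are $T$, $\Delta$ and
$$K\le\Big(\frac{2mD}{\kappa\varepsilon}\Big)^{O(Dm/(m-n))},$$
depending only on $(m,n,D,\kappa,\varepsilon)$, such that (6) satisfies $\frac1K\sum_{k<K}J(\theta^k)\le J^*+\varepsilon$ with probability at least $1-\varepsilon$.

No separation, general position or kernel eigenvalue condition is needed. Appendix C gives the proof.

## 7 A consequence for margins, and scope

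For labels $y_i=\pm1$, the normalized margin of a network is $\min_iy_if_i/|\theta|^2$. Let $\gamma^*$ be its supremum over all widths, and assume $\gamma^*>0$. This margin drives the generalization bounds of Wei et al. (2019) and Chizat and Bach (2020).

**Corollary 2 (Maximum margin at width $2n$).** Let $0<\eta<1$ and $a=C\eta^{-1}\log(2n/\eta)$ for a large universal $C$. Run (6) with the logistic loss, $m=2n$ and $\kappa=\gamma^*e^{-a}$. After $(De^a/\gamma^*)^{O(D)}$ steps, the iterate with the least $J$ has margin at least $(1-\eta)\gamma^*$ with probability at least $1-e^{-a}$.

*Proof.* Scaling a network of nearly maximal margin shows that $J^*\le e^{-a}+\kappa a/\gamma^*$. Theorem 3 with $\varepsilon=e^{-a}$ then gives an iterate with $J\le(a+2)e^{-a}$. Hence $|\theta|^2\le(a+2)/\gamma^*$, and each sample loss is at most $n(a+2)e^{-a}\le1$. The latter bound implies $y_if_i\ge a-\log(2n(a+2))\ge(1-\eta)(a+2)$. ∎

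**Scope.** The results use injected noise and weight decay. They do not settle the noiseless form of the question of Bach and Chizat. They control time averages, and hence the best iterate, but not the last iterate. The running time is exponential in $D$. The lower bounds concern a constant temperature and do not rule out gains from annealing.

## 8 Related work and conclusion

**Protected sparsification.** Wang and Li (2026) drop one coordinate of a probability vector while preserving prescribed linear statistics. The covariance cost is $1/r^2$ in Loewner order, where $r$ is the dimension of the protected slice. They credit the unprotected case to concurrent work of Zhang. Lemma 1 adapts their step. What is added here is its use as an entropy bound for a Gibbs measure, together with the matching traps.

**Landscapes and convex programs.** Freeing a neuron through a linear dependence is standard in landscape analysis (Haeffele and Vidal, 2017; Venturi et al., 2019; Kim et al., 2025). Baturin (2026) bounds loss barriers through approximation rates. These results do not bound the training time. Pilanci and Ergen (2020) solve the ReLU problem by a convex program of size $n^{O(D)}$. For fixed $\kappa$ and $\varepsilon$, Theorem 3 gives noisy gradient descent the same type of dependence on $n$.

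**Noisy dynamics.** Mean-field analysis of noisy training goes back to Mei et al. (2018). Inequality (5) is related to the defective log-Sobolev inequalities of Chen et al. (2022) and Nitanda et al. (2025). Using small Fisher information without mixing follows Balasubramanian et al. (2022) and Liu et al. (2024). Step 2 uses the two-scale computation of Grunewald et al. (2009).

Wang et al. (2024) minimize over the output weights, whereas we integrate over the masses. Glasgow and Bruna (2026) obtain polynomial width given a convergence rate for the mean-field limit. Tsipory et al. (2026) prove finite-width convergence of Langevin dynamics through a tangent-kernel bound.

**Conclusion.** For homogeneous two-layer networks with weight decay, the worst-case exponent of noisy gradient descent has order $Dm/(m-d)$. A width of twice the sample size therefore suffices for global optimization in polynomial time in each fixed dimension. It remains open whether ReLU networks reach the regularized optimum in polynomial time already at width $n+1$.

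## Appendix A: Proofs for the upper bound

### A.1 Standard facts

Put $S=\sum_jq_jV(u_j)=\frac12\theta^\top\nabla J$. Convexity of $R$ gives $S\ge J-R(0)\ge J-1$. Smoothness and $R\ge0$ give $\|\nabla R\|^2\le2R$.

The drift in (1) is locally bounded and $\theta^\top\nabla J\ge-2$. Hence (1) has a nonexplosive solution that is unique in law. Its semigroup $P_t$ is $\pi$-symmetric, with Dirichlet form $T\int|\nabla g|^2d\pi$ (Fukushima et al., 2011). The dissipation inequality in Step 3 is the integrated de Bruijn identity for this semigroup (Bakry et al., 2014).

We also use three facts about log-concave densities.

1. Their marginals are log-concave (Prékopa's theorem).
2. If $\psi$ is log-concave and integrable on $(0,\infty)$, then $s\mapsto\Gamma(s+1)^{-1}\int x^s\psi(x)\,dx$ is log-concave for $s>-1$ (Borell, 1973).
3. For a density proportional to $e^{-U}$ on a convex set with $\nabla^2U\succ0$, we have $\operatorname{Var}g\le\mathbb E[\nabla g^\top(\nabla^2U)^{-1}\nabla g]$ (Brascamp and Lieb, 1976).

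### A.2 Proof of Proposition 1

Let $\varphi=g-c$ for a constant $c$, and let $G=\mathbb E_u|\nabla g|^2$. Integrating $\operatorname{div}_q(q\,\varphi^2e^{-U})$ over the orthant gives
$$\mathbb E_u[S\varphi^2]=\tfrac12mDT\,\mathbb E_u\varphi^2+T\,\mathbb E_u[\varphi\,\theta^\top\nabla g].$$
The last term is at most $\frac12\mathbb E_u[\kappa M\varphi^2]+T^2G/(2\kappa)$. Using $S\ge J-1$, $\kappa M\le J$ and (2), we get
$$\mathbb E_u[J\varphi^2]\le3\,\mathbb E_u\varphi^2+G. \tag{7}$$

**(a)** Taking $\varphi=1$ gives $\mathbb E_uS=mDT/2$ and $\mathbb E_uJ\le3$. In particular, $\mathbb E_uM\le3B$.

To compute $J^*$ it suffices to consider networks with objective $J'\le1$. Such a network has masses $q'_l$ with $\sum_lq'_l\le B$, and directions $v_l$. Convexity gives $J'\ge J-S+\sum_lq'_lV(v_l)$. Taking $\mathbb E_u$ and then the infimum over such networks proves the second claim.

**(b)** By Fact 1, $q_j$ has density $x^\alpha\psi(x)$ with $\psi$ log-concave. Fact 2 gives
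$$\mathbb E_uq_j^{-2}\le\frac{(\alpha+1)^2}{\alpha(\alpha-1)}\,\bar q_j^{-2}\le3\bar q_j^{-2},\qquad\mathbb E_uq_j^2\le\frac{\alpha+2}{\alpha+1}\,\bar q_j^2\le2\bar q_j^2 .$$
Minkowski's inequality then gives $\mathbb E_uM^2\le2(\mathbb E_uM)^2\le18B^2$.

For $z\in\mathbb R^m$ put $f_z=\sum_jz_j\Phi(u_j)$. By Cauchy–Schwarz,
$$(z^\top\nabla_qV(v))^2=\big(\nabla^2R[\Phi(v),f_z]\big)^2\le\nabla^2R[f_z,f_z]\le T\,z^\top\nabla^2U\,z .$$
Fact 3 now yields $\operatorname{Var}_uV(v)\le T$.

**(c)** The set $\Omega=\{q:J\le6\}$ is convex, and $q_j\le6B$ on it. Let $c$ be the conditional mean of $g$ on $\Omega$.

We have $\nabla^2U\succeq\alpha\operatorname{diag}(q^{-2})$ and $q_j^2(\partial_{q_j}g)^2\le q_j|\nabla_{\theta_j}g|^2/4$. So Fact 3 gives $\mathbb E_u[\varphi^2\mathbf 1_\Omega]\le BG/2$. By (7), $\mathbb E_u[\varphi^2\mathbf 1_{\Omega^c}]\le\frac12\mathbb E_u\varphi^2+G/6$.

Together these give $\operatorname{Var}_ug\le\mathbb E_u\varphi^2\le2BG$. Apply (7) once more, with $c=\bar g$. ∎

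### A.3 Proof of Lemma 2

**A typical set.** Let $v^*$ satisfy $\mathbb E_uV(v^*)\le-\delta$. Apply Lemma 1 at $\bar q$, and put $z_l=\bar q_l\xi_l$ and $x_l=z_l/q_l$. Since $\bar M\le3B$, Lemma 1 and Proposition 1(b) give
$$\|f_z\|\le6\sqrt T,\qquad\mathbb E_u|x|^2\le12h .$$
Integration by parts, whose boundary terms vanish because $\alpha>1$, gives
$$\mathbb E_u(z^\top\nabla U)^2=\mathbb E_u\,z^\top\nabla^2U\,z\le36+12\alpha h\le18Dh .$$
By the Markov and Chebyshev inequalities, each of the following conditions fails with probability at most $1/8$:
$$q_i\le8\bar q_i,\quad|x|^2\le96h,\quad|z^\top\nabla U|\le12\sqrt{Dh},\quad M\le24B,\quad V(v^*)\le-\delta+3\sqrt T .$$
When all five hold, the ray $q+\tau z$ reaches the boundary of the orthant at some $\tau(q)\le q_i/\bar q_i\le8$. Hence, for some $j$, the set $\mathcal G$ on which all five hold and coordinate $j$ vanishes first has probability at least $1/(3m)$.

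**Shrinking neuron $j$.** On $\mathcal G$ we have $\tau(q)=-q_j/z_j$. Define
$$q'=q+\lambda z,\qquad\lambda=(1-T^2)\,\tau(q)\le8 .$$
This map is linear and has determinant $T^2$. It satisfies $q'_l\ge T^2q_l$ for all $l$, and $q'_j=T^2q_j\le T^{3/2}$.

The function $(y-\log(1+y))/y^2$ is decreasing, so it is at most $8\log(1/T)$ for $y\ge T^2-1$. Therefore
$$U(q')-U(q)\le\lambda\,z^\top\nabla U+\frac{\lambda^2\|f_z\|^2}{2T}+8\alpha\lambda^2|x|^2\log(1/T)=O(\Lambda).$$
A change of variables shows that the image $\mathcal G'$ of $\mathcal G$ satisfies
$$\int_{\mathcal G'}e^{-U}\ge e^{-O(\Lambda)}Z(u). \tag{8}$$

**Removing it.** Let $Y$ be the projection of $\mathcal G'$ that forgets coordinate $j$. For $y\in Y$, let $f_y$, $J_y$ and $V_y$ refer to the network formed by the other $m-1$ neurons. Put
$$Z_-=\int_Ye^{-J_y/T}\prod_{l\ne j}y_l^\alpha\,dy .$$
Each $f_y$ is within $49\sqrt T$ of the output at some point of $\mathcal G$. Thus
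$$V_y(v^*)\le-\delta+52\sqrt T,\qquad \kappa+\|\nabla R(f_y)\|\le30B\le T^{-1/2}.$$
The second inequality bounds both $|V_y|$ and the Lipschitz constant of $V_y$ by $T^{-1/2}$. Consequently $V_y\le-\delta/2$ on the cap $A$ of radius $T$ around $v^*$.

Adding a neuron of mass $b$ in direction $v$ changes $J_y$ by an amount between $bV_y(v)$ and $bV_y(v)+b^2/2$. For $b\le T^{3/2}$ this amount lies in $[-T,2T]$. It follows that $\int_{\mathcal G'}e^{-U}\le eZ_-$, and (8) gives $Z_-\ge e^{-O(\Lambda)}Z(u)$.

**Reinserting it.** For every $v$,
$$Z(u^{j\to v})\ge Z_-\,e^{-2}\int_0^{T^{3/2}}b^\alpha\,db\ge e^{-O(\Lambda)}Z_- .$$
For $v\in A$ and $b\in[\delta/4,\delta/2]$, the objective falls by at least $b\delta/2-b^2/2\ge\delta^2/12$. Hence
$$Z(u^{j\to v})\ge Z_-\,(\delta/4)^{D/2}e^{\delta^2/(12T)}\ge e^{\delta^2/(12T)-O(\Lambda)}Z_- .$$
All implied constants are universal. ∎

## Appendix B: Proofs of the lower bounds

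In this appendix, constants may depend on $m$, $d$ and $D$, but not on $T$.

### B.1 A family of instances

Choose smooth functions $\chi_0,\dots,\chi_k$ from the sphere to $[0,1]$ with disjoint supports, each equal to one on a cap. We call $\chi_i$ a *bump* and that cap its *plateau*. Let $Q_i=\sum_jq_j\chi_i(u_j)$.

Given a subspace $L\subset\mathbb R^{k+1}$ orthogonal to $\mathbf 1$, let $\Pi$ be the orthogonal projection onto $\mathcal H=L^\perp$. Define
$$\Phi(\sqrt q\,v)=\beta q\,\Pi\,(\chi_i(v))_i,\qquad R(f)=\tfrac12\|f-2\beta\mathbf 1\|^2,\qquad\kappa=\beta^2 .$$
For small fixed $\beta>0$ this is an instance of rank $k+1-\dim L$. Expanding the square gives
$$X:=J-J^*=\beta^2\Big[\tfrac12|\Pi(Q-\mathbf 1)|^2+\big(M-\mathbf 1^\top Q\big)\Big]. \tag{9}$$
Both terms are nonnegative, and both vanish when each plateau holds one unit of mass.

Differentiating (9) along rays shows that $S\le2X+O(\sqrt X)$. Since $\mathbb E_\pi S=mDT/2$, the bound $\mathbb E_\pi X\le\varepsilon\le1$ forces $T=O(\sqrt\varepsilon)$. This was used in Remark 1.

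Let $\eta=T^{2/5}$ and let $\omega(s)=\min\{1,(s/\eta-1)_+\}$. Call a configuration *low* if $X\le\beta^2\eta^2/8$. We use three estimates.

1. By (9), $X\ge\beta^2M-O(1)$. So low configurations lie in a fixed ball. Since $\eta^2/T=T^{-1/5}$, the other configurations contribute less than any power of $T$ to $\int(1+M)e^{-X/T}$.
2. In a low configuration, $|Q_i-Q_{i'}|<\eta$ whenever $e_i-e_{i'}\perp L$. Also, a neuron in bump $i$ has mass at most $Q_i+\eta$.
3. The low configurations in which $z$ neurons have mass at most $4\eta$ have volume $O(\eta^{zD/2})=O(T^{zD/5})$.

### B.2 Proof of Theorem 1(b)

Take $k=m$ and $r=m-d$. There are two cases.

*Case $m\ge2(r+1)$.* Split $\{1,\dots,m\}$ into $r+1$ blocks of nearly equal sizes $m_b\ge2$. Split block $b$ into two halves, each of size at least $z_b=\lfloor m_b/2\rfloor$. Let $L_b$ be the line of zero-sum vectors supported on the block and constant on each half. With $L=\bigoplus_bL_b$, the instance has rank $d$.

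*Case $m<2(r+1)$.* Use the single block $\{1,\dots,m\}$. Let $L=L_b$ consist of all zero-sum vectors supported on it, and put $z_b=1$. The instance has rank $2\le d$.

In both cases $z_b\ge h/8$, and $L_b$ has codimension at most $2z_b$ within its block.

Define
$$\varphi(\theta)=\prod_{j=1}^m\omega\big(q_j\chi_j(u_j)\big)=\prod_b\varphi_b .$$
Where $\varphi>0$, neuron $j$ lies in bump $j$ and bump $0$ is empty. There $X=\beta^2/2+\sum_bX_b$, where $X_b$ is the expression (9) for block $b$ alone. The integrals factor over blocks, so
$$\lambda:=\frac{T\int|\nabla\varphi|^2d\pi}{\int\varphi^2d\pi}=\sum_b\frac{T\int|\nabla\varphi_b|^2e^{-X_b/T}}{\int\varphi_b^2\,e^{-X_b/T}} .$$

To bound a denominator, put each direction on its plateau. Take masses $\mathbf 1+l+e$, with $l\in L_b$, $|l|\le1/4$, $e\perp L_b$ and $|e|\le\sqrt T$. On this set $\varphi_b=1$ and $X_b\le T$. So the denominator is $\Omega(T^{z_b})$.

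To bound a numerator, note that $|\nabla\varphi_b|^2=O(M/\eta^2)$, with $M$ the mass of the block. The gradient vanishes unless some $Q_j\le2\eta$. In a low configuration of the block, Estimate 2 then gives at least $z_b$ neurons of mass at most $4\eta$. By Estimates 1 and 3, the numerator is $O(T^{1/5+z_bD/5})$.

Since $D/5-1\ge D/30$ for $D\ge6$, we conclude that $\lambda=O(T^{1/5+Dh/240})$.

Let $g=\varphi/\|\varphi\|_{L^2(\pi)}$ and $\rho_0=g^2\pi$. As $\varphi\le1$, we have $\mathrm{KL}(\rho_0\|\pi)\le-\log\int\varphi^2d\pi=O(1/T)$. Jensen's inequality, Cauchy–Schwarz and the spectral theorem give
$$\mathbb P\big(\varphi(\theta_s)>0\big)=\int_{\varphi>0}P_s(g^2)\,d\pi\ge\int_{\varphi>0}(P_sg)^2\,d\pi\ge\langle g,P_sg\rangle_\pi^2\ge e^{-2\lambda s}.$$
For small $T$ and $s\le T^{-Dh/240}$, this probability is at least $1/2$. Hence $\mathbb EX(\theta_s)\ge\beta^2/4$. ∎

### B.3 Proof of Theorem 2

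Take $k=d$ and let $L$ be spanned by $(-d,1,\dots,1)$. The instance has rank $d$. Let $g=\omega(Q_1)$.

Consider a low configuration with $Q_1\in[\eta,2\eta]$. Estimate 2 gives $0<Q_i\le3\eta$ for $i=1,\dots,d$. So $d$ distinct neurons have mass at most $4\eta$. Estimates 1 and 3 then give
$$T\int|\nabla g|^2e^{-X/T}=O(T^{1/5+dD/5}).$$

The sets $\{g=0\}$ and $\{g=1\}$ both have weight $\Omega(T^{d/2})$ under $e^{-X/T}d\theta$:

- For $\{g=0\}$, put all neurons on plateau $0$, with total mass within $\sqrt T$ of $d+1$.
- For $\{g=1\}$, spread the $m\ge d+1$ neurons over all plateaus, with $Q$ within $\sqrt T$ of a fixed short segment of $\mathbf 1+L$ around $\mathbf 1$.

Finally, $\operatorname{Var}_\pi g\ge\frac14\min\{\pi(g=0),\pi(g=1)\}$. The quotient in the theorem is therefore $O(T^{1/5+dD/5-d/2})$, which is at most $T^{dD/10}$ for small $T$. ∎

## Appendix C: Proof of Theorem 3

By Remark 1, we can choose $T=(\kappa\varepsilon/(2mD))^{C'}$ and an integer $t=T^{-O(Dh)}$, with $t\ge1/T$, so that the bound in Theorem 1(a) is at most $\varepsilon^2/8$. By Markov's inequality, the average of $J-J^*$ along the diffusion on $[0,t]$ is at most $\varepsilon/2$, except with probability $\varepsilon/4$. All exponents $O(1)$ below are universal.

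**Confinement.** By Itô's formula, $M$ has drift $2mDT-4S\le6$. Let $\tau$ be the first time that $M\ge t^2$. Then $\mathbb P(\tau\le t)\le7/t$.

On the ball $M\le t^2$, the explicit ReLU gradient satisfies $|\nabla J|\le t^{O(1)}$ and
$$|\nabla J(\theta)-\nabla J(\theta')|\le t^{O(1)}\big(|\theta-\theta'|+\mathbf 1\{\text{the activation patterns differ}\}\big).$$
Let $s^-=\Delta\lfloor s/\Delta\rfloor$, with $\Delta\le1$. Then $\mathbb E[|\theta_s-\theta_{s^-}|^2;\,s<\tau]\le t^{O(1)}\Delta$.

**Time near a kink.** Fix a neuron $\theta_j=(a_j,b_j)$ and an input $x_i\ne0$, and let $y_s=b_j(s)^\top x_i/|x_i|$. Apply the Itô–Tanaka formula to the even function with second derivative $\mathbf 1_{[-\varrho,\varrho]}$, whose first derivative is bounded by $\varrho$. This gives
$$T\,\mathbb E\int_0^{t\wedge\tau}\mathbf 1\{|y_s|\le\varrho\}\,ds\le\varrho\,t^{O(1)} .$$
This activation can differ at times $s$ and $s^-$ only if $|y_s|\le\varrho$ or $|\theta_s-\theta_{s^-}|>\varrho$. Take $\varrho=\Delta^{1/3}$ and sum over the $mn$ pairs. We obtain
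$$\frac1{4T}\,\mathbb E\int_0^{t\wedge\tau}|\nabla J(\theta_s)-\nabla J(\theta_{s^-})|^2\,ds\le t^{O(1)}\Delta^{1/3}.$$

**Comparison.** By Girsanov's theorem, the left side is the relative entropy of the stopped diffusion with respect to the stopped continuous interpolation of (6). Also, on $\{\tau>t\}$, the average of $J$ over the grid differs from its time average by at most $t^{O(1)}\sqrt\Delta$ in mean absolute value.

Take $\Delta=t^{-C''}$ for a large universal integer $C''$, and let $K=t/\Delta$. By Pinsker's inequality, the two stopped laws are within $1/t$ in total variation. By Markov's inequality, the two averages differ by more than $\varepsilon/2$ on $\{\tau>t\}$ with probability at most $1/t$. The total failure probability for (6) is at most $\varepsilon/4+9/t\le\varepsilon$. ∎
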